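# Low-rank matrix completion under Poisson noise with adaptive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well a rank-$r$ matrix can be estimated from Poisson counts at a fraction $p$ of its entries when each entry may be chosen after seeing the earlier counts. For randomly chosen entries, McRae and Davenport found a squared Frobenius error of order $r(S+Q)/p$. Here $S$ bounds the row and column sums, and $Q$ bounds the row and column sums of squares. We show that adaptive sampling changes the minimax rate to $r(S/p+Q/\sqrt p)$, so the cost of missing data grows only as $p^{-1/2}$. We determine the rate within a universal constant, including its dependence on the largest entry, under conditions on the numbers of observed entries and counts. Neither the row space nor the column space needs to be incoherent. The estimator uses only convex programs and singular value decompositions, and no design fixed in advance can achieve the improvement.

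## 1 Introduction

### 1.1 Choosing which counts to observe

Let $M$ be a nonnegative $m\times n$ matrix with $m\ge n$, and let $X_{ij}\sim\operatorname{Poisson}(M_{ij})$ be independent. We wish to estimate $M$ after reading at most $pmn$ entries of $X$. A procedure is *adaptive* if each entry it reads may depend on the counts already seen. This is possible, for example, with a scanning detector.

We call a row or a column a *line*. Let $\mathcal M=\mathcal M(r,S,Q,\lambda)$ be the class of matrices in $[0,\lambda]^{m\times n}$ of rank at most $r$ in which every line has sum at most $S$ and sum of squares at most $Q$. We allow $\lambda=\infty$.

When entries are observed independently with probability $p$, McRae and Davenport [1] obtain the bound
$$
\|\widehat M-M\|_F^2\lesssim \frac{rS}{p}+\frac{r(1-p)Q}{p},\tag{1}
$$
up to an additive logarithmic term. They also show that both terms are necessary. The first comes from the Poisson variance. The second is present even without noise, and it dominates when the rates are large.

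Is the second term the price of leaving entries unobserved, or the price of choosing them blindly? Adaptivity cannot remove it entirely, because no strategy can find a single hidden entry. We determine how much of it remains.

### 1.2 Summary of main results

Define
$$
\Gamma(p)=\min\Big\{\frac{\lambda^2}{p},\ \frac{Q}{\sqrt p},\ S^2\Big\}.
$$
Under the conditions collected in Section 3.4, the minimax squared error of adaptive procedures over $\mathcal M$ is, within a universal constant,
$$
\frac{rS}{p}+r\,\Gamma(p).\tag{2}
$$
Every non-adaptive design has error at least of order
$$
\frac{rS}{p}+r\,\Gamma(p^2).\tag{3}
$$
The term $S^2$ only reflects the trivial bound $\|M\|_F^2\le rS^2$. The following table shows two cases, using Theorem 4 for the non-adaptive bounds.

| Class | Non-adaptive, at least | Adaptive minimax rate |
|---|---|---|
| $\lambda=\infty$ and $Q\le pS^2$ | $r(S/p+Q/p)$ | $r(S/p+Q/\sqrt p)$ |
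| Only the entries are bounded, by $\lambda$ | $r(m\lambda+m\lambda^2)/p$ | $r(m\lambda+\lambda^2)/p$ |

To see where the square root comes from, consider a rank-one $k\times k$ block at an unknown position. A fixed design must hit each row of the block, which requires $kp\gtrsim1$. An adaptive procedure only needs to hit the block once, which requires $k^2p\gtrsim1$. The block's squared norm can be $kQ$, which suggests losses of $Q/p$ and $Q/\sqrt p$.

The main work is to show that no low-rank matrix is harder than this, even with noise. Let $T_s(M)$ be the sum of the $\lfloor s\rfloor$ largest squared entries of $M$. Theorem 1 gives
$$
\|\widehat M-M\|_F^2\lesssim \frac{rS}{p}+T_{r/p}(M)+\text{logarithmic terms}.
$$
The sharp inequality $T_s(M)\le Q\sqrt{rs}$ of Lemma 9 then leads to (2).

### 1.3 Computation and other noise models

The procedure has three stages.

1. Passes over the columns and rows produce a pilot estimate. Apart from a few entries, its error in each line is comparable to the noise.
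2. Several rounds of sampling from the residual reduce this error to order $rS/p$.
3. The largest entries of the estimate are checked directly.

Altogether it requires polynomially many convex programs and singular value decompositions, which we treat as solved exactly.

The argument also applies to Gaussian noise of variance $v$ (Corollary 2). For entries bounded by $\lambda$, it replaces the familiar bound $rm(v+\lambda^2)/p$ by $r(mv+\lambda^2)/p$.

### 1.4 Comparison to prior work

For non-adaptive sampling without incoherence, bounds like (1) appear in [1]–[4]. The more recent of these remove logarithmic factors. By (3), further refinements of that kind cannot give the improvement in (2).

Krishnamurthy and Singh [5], [6] showed that adaptivity removes the need for an incoherent row space, and they separated adaptive from passive sampling for exact recovery. Their results, and the noise-tolerant results of Balcan and Zhang [7], still require incoherence on the column side. Ramazanli and Póczos [8] obtain exact recovery in terms of the sparsest vectors in the row and column spaces. Leverage-based designs [9], [10] allow coherent matrices when the leverage scores are known or can be estimated.

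Kelner, Li, Liu, Sidford and Tian [11] assume only a rank bound. From random entries they recover 99% of the rows and columns, with error comparable to the Frobenius norm of the noise. In our setting the square of that norm can be $nS$, whereas our noise term is $rS/p$ and our loss includes every entry. We know of no earlier determination of the adaptive minimax Frobenius error when both singular spaces may be coherent.

Several of our tools come from earlier work:

- Reading a column in full when a subsample disagrees with the current span is the scheme of [5]. Searching at random for entries that raise the rank also underlies rank testing [12], [13].
- The determinant potential in Lemma 4 is familiar from online row sampling [14]. We add a second potential to avoid a logarithmic loss.
- Lemma 2 combines the regression algorithm of Chen and Price [15] with the usual median selection (see [16]). Lemma 3 uses Lundberg's argument from ruin theory.
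- Repeatedly sampling a residual is the approach of [11], which also uses the fact that large entries of a low-rank matrix occupy few lines.
- The norm in Lemma 6 is inspired by the use of Grothendieck-type inequalities in [17].

### 1.5 Paper outline

Section 2 constructs the procedure and proves the upper bounds. Section 3 proves two lower bounds for adaptive procedures and one for non-adaptive designs, and then states when the bounds match.

Throughout, $C$ and $c$ denote positive universal constants, and $\lesssim$ and $O(\cdot)$ hide only such constants. We write $\|\cdot\|$ for the operator or Euclidean norm, and $e=(i,j)$ for an entry. We often use Schur's test: the operator norm of a matrix is at most its largest absolute line sum.

## 2 Upper bounds

### 2.1 Poisson noise

Our main result is the following.

**Theorem 1.** *Let $p\in(0,1]$ and $\epsilon\in(0,1/2)$, and set*
$$
\bar r=r+\log(1/\epsilon),\qquad L=\log\frac{mn(2+S)}{\epsilon}.
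$$
*Suppose $pn\ge C\bar rL^2$. There is an adaptive procedure, depending only on $p,r,S,\lambda,\epsilon$ and the dimensions, that reads at most $pmn$ entries and has the following property. For every $M\in[0,\lambda]^{m\times n}$ with rank at most $r$ and line sums at most $S$, with probability at least $1-\epsilon$,*
$$
\|\widehat M-M\|_F^2\le C\left[\frac{\bar r}{p}\Big(S+\lambda L^2+\frac{L^3}{p}\Big)+T_{\bar r/p}(M)\right].
$$

We begin with two reductions. Since $r$ is only an upper bound on the rank, we may increase it and assume $r\ge\log(16/\epsilon)$, so that $\bar r\le 2r$.

It also suffices to read $O(pmn)$ entries on the success event. We can then run the procedure with a constant fraction of $p$, and halt it if the budget is exhausted. This changes only constants, because $T_{ks}\le2kT_s$ for $k,s\ge1$.

We use two concentration results.

- **Operator norm** ([18, Corollary 3.12 and Remark 3.13]; see also [1, Lemma 3]). Suppose an $m\times n$ matrix $Z$ has independent centered entries bounded by $b$, and the variances in each line sum to at most $\nu^2$. Then
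$$
\mathbb P(\|Z\|\ge4\nu+t)\le2m\,e^{-t^2/(Cb^2)},\qquad\text{and hence}\qquad \mathbb E\|Z\|\lesssim\nu+b\sqrt L.\tag{4}
$$
- **Convex concentration** ([19, Theorem 6.10]). Suppose $f$ is a convex, 1-Lipschitz function of independent variables, each confined to an interval of length $b$. Then
$$
\mathbb P\big(f>\mathbb Ef+b\sqrt{2u}\big)\le e^{-u}.\tag{5}
$$

Write $\Xi=X-M$, with entries $\xi_e$. For a sufficiently large constant $C$, set
$$
\eta^2=C\big(S+\lambda L^2+L^3/p\big).
$$

**Lemma 1.** *With probability at least $1-\epsilon/4$,*
$$
\|\Xi\|\le\eta\qquad\text{and}\qquad|\xi_e|\le \sqrt{8M_eL}+4L\quad\text{for all }e.\tag{6}
$$

*Proof.* By Bernstein's inequality for Poisson variables, each entrywise bound fails with probability at most $2e^{-4L}$. Let $\Xi'$ be $\Xi$ with the offending entries set to zero. Then $\Xi'=\Xi$ except with probability $2mne^{-4L}\le\epsilon/8$.

By Cauchy–Schwarz, $\|\mathbb E\Xi'\|_F^2\le2e^{-4L}nS\le S$. Now apply (4) to $\Xi'-\mathbb E\Xi'$, with $\nu^2=S$, $b=C(\sqrt{\lambda L}+L)$ and $t=Cb\sqrt L$. ∎

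For the rest of the proof we fix an $X$ satisfying (6). All remaining probabilities refer to the procedure's own randomness.

### 2.2 A pilot estimate

The first stage uses two subroutines. One fits a column to the columns already collected. The other searches the residual for structure that the fit missed.

**Lemma 2.** *Let $F$ be a known matrix with $d$ columns, and let $b$ be an unknown vector. By reading $O(dL)$ coordinates of $b$, one can find $\widehat w$ such that, with probability at least $1-e^{-4L}$,*
$$
\|b-F\widehat w\|\le4\min_w\|b-Fw\|.
$$

*Proof.* Let $w^*$ be a minimizer and $\rho$ the minimum. Theorem 1.1 of [15] gives an efficient algorithm that reads $O(d)$ coordinates and returns $w$ with $\mathbb E\|Fw-Fw^*\|^2\le\rho^2/4$. Run it independently $O(L)$ times. By the Markov and Hoeffding inequalities, with the stated probability a strict majority of the fitted vectors lie within $\rho$ of $Fw^*$.

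Choose the fitted vector that is the center of the smallest ball containing a strict majority. This ball has radius at most $2\rho$ and contains a vector within $\rho$ of $Fw^*$. Its center is therefore within $3\rho$ of $Fw^*$, and within $4\rho$ of $b$. ∎

Set $\delta=200\eta$. To *probe* a vector $y\in\mathbb R^m$, start with a balance of $pm$. At each step, draw an index $i$ uniformly with replacement, read $y_i$, and add $g_i-1$ to the balance, where
$$
g_i=\frac{my_i^2}{2\delta^2}.
$$
Stop when the balance is nonpositive or $m$ steps have been taken. If $N$ steps were taken, raise an *alarm* with probability $N/m$.

Let $k(y)$ be the least number of coordinates whose deletion leaves a vector of norm at most $2\delta$.

**Lemma 3.** *If $\|y\|\le\delta$, then $\mathbb P(\text{alarm})\le4p$. For every $y$, we have $\mathbb P(\text{no alarm})\le e^{-pk(y)/2}$.*

*Proof.* If $\|y\|\le\delta$, each increment has mean at most $-1/2$. The final balance is at least $-1$, so Wald's identity gives $\mathbb EN\le2(pm+1)\le4pm$. This proves the first claim.

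For the second, suppose $k=k(y)\ge1$. Order the coordinates so that $g_1\ge\dots\ge g_m$, and set $\gamma=k/(2m)$. Then
$$
\sum_i\min\{1,\gamma g_i\}\ge k.
$$
This is immediate if $\gamma g_k\ge1$. Otherwise the sum is at least $\gamma\sum_{i\ge k}g_i>2m\gamma=k$, by the definition of $k(y)$.

Since $1-e^{-x}\ge\frac12\min\{1,x\}$, a uniform index $i$ satisfies $\mathbb Ee^{-\gamma g_i}\le1-\gamma\le e^{-\gamma}$. Hence $\exp(-\gamma\cdot\text{balance})$ is a supermartingale, and the balance ever becomes nonpositive with probability at most $e^{-\gamma pm}=e^{-pk/2}$. If it never does, then $N=m$ and the alarm is certain. ∎

The *column pass* maintains a set $J$ of columns, initially empty, with corresponding submatrix $X_J$. It processes each column $x$ of $X$ as follows.

1. Use Lemma 2 to find $\widehat w$ approximately minimizing
$$
f(w)=\big(\|x-X_Jw\|^2+\eta^2\|w\|^2\big)^{1/2}.
$$
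2. If $\|\widehat w\|>12$, read all of $x$ and add it to $J$.
3. Otherwise, probe $y=x-X_J\widehat w$. If there is an alarm, read all of $x$, and add it to $J$ if $\|y\|>\delta$.

The corresponding column of the output $Y^{(1)}$ is $x$ if it was read in step 2 or after an alarm. Otherwise it is $X_J\widehat w$. The same pass over the rows produces $Y^{(2)}$.

**Lemma 4.** *With probability at least $1-3e^{-r}-me^{-4L}$, the column pass reads $O(pmn)$ entries, and one can delete a total of $O(r/p)$ entries from $X-Y^{(1)}$ so that every column has norm at most $2\delta$. The same holds for the row pass and the rows of $X-Y^{(2)}$.*

*Proof.* Except with probability $me^{-4L}$, all calls to Lemma 2 succeed. On this event we first count the additions to $J$.

Let $z$ be the column of $M$ corresponding to $x$, and define
$$
V=M_JM_J^T+\eta^2I,\qquad a^2=z^TV^{-1}z,\qquad w^\circ=M_J^TV^{-1}z.
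$$
Then $z-M_Jw^\circ=\eta^2V^{-1}z$, which gives
$$
\|z-M_Jw^\circ\|^2+\eta^2\|w^\circ\|^2=\eta^2a^2.
$$
In particular $\|w^\circ\|\le a$. Because $\|\Xi\|\le\eta$,
$$
f(\widehat w)\le4f(w^\circ)\le4\eta(2a+1).\tag{7}
$$

By (7), every column added to $J$ has $a>1$. Adding it multiplies $\det(V/\eta^2)$ by $1+a^2>2$. This determinant is at most $(1+\|M\|^2/\eta^2)^r\le(1+S)^r$, so $|J|\le2rL$.

There are fewer additions in step 3. For such a column, $\|y\|>200\eta$ and (7) give $a>24$, so $\|\widehat w\|\le12\le a/2$. Also,
$$
\|z-M_J\widehat w\|\le\|y\|+13\eta\le\eta(8a+17)\le9\eta a.
$$
Therefore
$$
a^2=\langle w^\circ,\widehat w\rangle+\langle V^{-1}z,\,z-M_J\widehat w\rangle\le\frac{a^2}{2}+9\eta a\|V^{-1}z\|,
$$
and so $\eta\|V^{-1}z\|\ge a/18$.

Consider the potential $\Phi=\operatorname{tr}(I-\eta^2V^{-1})$. It is nondecreasing and lies in $[0,r]$. By the Sherman–Morrison formula, an addition in step 3 increases it by
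$$
\frac{\eta^2\|V^{-1}z\|^2}{1+a^2}\ge\frac1{648}.
$$
Hence there are at most $648r$ alarms with $\|y\|>\delta$.

Next, for a probed column $j$ with residual $y_j$, let $k_j=k(y_j)$, let $N_j$ be the number of steps, and let $I_j$ indicate an alarm. Conditionally on everything before the probe, each of
$$
\exp\Big(\tfrac p4k_j(1-I_j)-(\log2)I_j\mathbf 1_{\{\|y_j\|>\delta\}}\Big),\quad
\exp\Big(I_j\mathbf 1_{\{\|y_j\|\le\delta\}}-8p\Big),\quad
\exp\Big(\tfrac{N_j}{2m}-I_j\Big)
$$
has mean at most one:

- For the first, the case $k_j=0$ is trivial. Otherwise $\|y_j\|>\delta$, and the probability $u$ of no alarm is at most $e^{-pk_j/2}$. The mean is then at most $\sqrt u+(1-u)/2\le1$.
- For the second, Lemma 3 bounds the mean by $(1+4(e-1)p)e^{-8p}\le1$.
- For the third, condition on $N_j$ and use $1-(1-e^{-1})t\le e^{-t/2}$.

Multiply over the probed columns and apply Markov's inequality. Outside a further event of probability $3e^{-r}$,
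$$
\sum_jk_j(1-I_j)\lesssim\frac rp,\qquad\sum_jI_j\le649r+8pn,\qquad\sum_jN_j\le2m\Big(r+\sum_jI_j\Big).
$$
The first inequality bounds the number of deletions. The regressions read $O(nrL^2)$ entries, step 2 reads $O(mrL)$, and step 3 reads $O(m(r+pn))$. All three are $O(pmn)$, and they remain so with $m$ and $n$ exchanged. ∎

We now need a single estimate that is accurate along both rows and columns. Set $\alpha=10\delta$, and let $\mathcal A$ be the convex set of matrices whose lines all have norm at most $\alpha$.

**Lemma 5.** *If both passes succeed, one can compute, without further reading, a matrix $Y$ such that*
$$
M=Y+A+B,\qquad A\in\mathcal A,\qquad\operatorname{supp}B\subseteq E,\qquad|E|\le s:=\lceil Cr/p\rceil.\tag{8}
$$

*Proof.* Let $R^{(t)}=X-Y^{(t)}$ and $\Delta=Y^{(1)}-Y^{(2)}$. Let $E_0$ be the union of the two deleted sets from Lemma 4.

Over nonnegative weights with $\pi^{(0)}_e+\pi^{(1)}_e+\pi^{(2)}_e=1$, minimize $\sum_e\pi_e^{(0)}$ subject to
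$$
\sum_i\pi^{(1)}_{ij}\Delta_{ij}^2\le16\delta^2\ \text{ for all }j,\qquad
\sum_j\pi^{(2)}_{ij}\Delta_{ij}^2\le16\delta^2\ \text{ for all }i.
$$
The value of this linear program is at most $|E_0|$. To see this, put $\pi_e^{(0)}=1$ on $E_0$. Elsewhere put $\pi_e^{(t)}=1$ for a $t\in\{1,2\}$ maximizing $|R_e^{(t)}|$, so that $|\Delta_e|\le2|R^{(t)}_e|$.

Given an optimal solution, take $Y_e=Y_e^{(2)}$ if $\pi_e^{(1)}\ge1/3$, and $Y_e=Y_e^{(1)}$ otherwise. The set $E=E_0\cup\{e:\pi_e^{(0)}\ge1/3\}$ has size at most $4|E_0|$. For $e\notin E$ and both $t=1,2$,
$$
|X_e-Y_e|\le|R_e^{(t)}|+|\Delta_e|\,\mathbf 1_{\{\pi_e^{(t)}\ge1/3\}}.
$$
Use $t=1$ for columns and $t=2$ for rows. Outside $E$, every line of $X-Y$ has norm at most $(2+\sqrt{48})\delta<9\delta$. The lines of $\Xi$ have norm at most $\eta\le\delta$. So we may take $A$ and $B$ to be the parts of $M-Y$ outside and inside $E$. ∎

The procedure knows $Y$ and $s$, but not $A$, $B$ or $E$. Our assumption on $pn$ ensures that $s\le n$.

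### 2.3 Refining the pilot

We next estimate $A$. Working only with the operator norm would cost a logarithmic factor, because a sampled residual can have a few unusually heavy rows. We therefore use a norm that limits the weight of each row:
$$
\|Z\|_\beta=\max\big\{\|P^{1/2}Z\|_F:\ 0\preceq P\preceq I,\ \operatorname{tr}P\le r,\ P_{ii}\le\beta\text{ for all }i\big\}.
$$
Its square is the value of a semidefinite program, and
$$
\|Z\|_\beta\le\min\{\|Z\|_F,\ \sqrt r\,\|Z\|\}.
$$
We also write $\|Z\|_{(r)}^2$ for the sum of the $r$ largest squared singular values of $Z$.

**Lemma 6.** *(a) If every row of $G$ has norm at most $\gamma$, then $\|G\|_{(r)}\le\|G\|_\beta+\gamma\sqrt{r/\beta}$.*

*(b) If $Z$ has independent centered entries, and the variances in each column sum to at most $\nu^2$, then*
$$
\mathbb E\|Z\|_\beta\lesssim\nu\sqrt r+\sqrt{\beta\,\mathbb E\|Z\|_F^2}.
$$

*Proof.* (a) Let $U$ contain the top $r$ left singular vectors of $G$. At most $r/\beta$ rows of $U$ have squared norm above $\beta$. Set these rows to zero to obtain $U'$. Then $P=U'U'^T$ is feasible, so $\|U'^TG\|_F\le\|G\|_\beta$. Also $\|(U-U')^TG\|_F\le\gamma\sqrt{r/\beta}$.

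(b) Let $Z_i\in\mathbb R^n$ denote the rows of $Z$. For a feasible $P$, set $h_i=\sqrt{P_{ii}}$. For some $m\times n$ matrix $V$ with $\|V\|_F=1$,
$$
\|P^{1/2}Z\|_F=\langle P^{1/2}Z,V\rangle\le\sum_ih_i\|VZ_i\|=\sqrt{\pi/2}\ \mathbb E_g\sum_ih_i|\langle Z_i,V^Tg\rangle|,
$$
where $g$ is a standard Gaussian vector. Since $\mathbb E\|V^Tg\|\le1$, the right side is at most $\sqrt{\pi/2}\,\sup_{\|v\|\le1}\sum_ih_i|\langle Z_i,v\rangle|$.

For $t>0$, define
$$
\psi(y)=\max_{0\le h\le\sqrt\beta}\big(h|y|-th^2/2\big).
$$
This function is $\sqrt\beta$-Lipschitz and satisfies $0\le\psi(y)\le y^2/(2t)$. Since $\sum_i h_i^2\le r$,
$$
\sqrt{2/\pi}\,\|Z\|_\beta\le\frac{tr}2+\sup_{\|v\|\le1}\sum_i\psi(\langle Z_i,v\rangle).
$$
For fixed $v$, the sum has mean at most $\nu^2/(2t)$. By symmetrization and the contraction inequality, with independent random signs $\varepsilon_i$, the expected supremum is at most
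$$
\frac{\nu^2}{2t}+2\sqrt\beta\ \mathbb E\Big\|\sum_i\varepsilon_iZ_i\Big\|\le\frac{\nu^2}{2t}+2\sqrt{\beta\,\mathbb E\|Z\|_F^2}.
$$
Take $t=\nu/\sqrt r$. ∎

The next lemma is deterministic. It separates an error matrix $G$ from $M-B$. Although $M-B$ may have rank $r+s$, we pay the spectral noise level only $r$ times.

**Lemma 7.** *Let $H=M-B+G$, where $\operatorname{rank}M\le r$ and $B$ has at most $s$ nonzero entries. Suppose $\|G\|_{(r)}\le\sqrt r\,\theta$ and every line of $G$ has norm at most $\gamma$. Form $\widehat G$ by capping the singular values of $H$ at $\theta$, and then projecting each row onto the ball of radius $\gamma$. Then*
$$
\|\widehat G-G\|_F\le7\sqrt{r\theta^2+s\gamma^2}.
$$

*Proof.* Write $\rho^2=r\theta^2+s\gamma^2$. Let $\Pi$ denote the capping map. It is the Frobenius projection onto an operator-norm ball, so it is nonexpansive.

Let $\mathcal I$ be the set of rows meeting $\operatorname{supp}B$. Let $U$ be the span of the columns of $M$ and the coordinate vectors indexed by $\mathcal I$. Its projector splits orthogonally as $P_U=P_{\mathcal I}+P'$, with $\operatorname{rank}P'\le r$. Hence $\|P_UG\|_F\le\rho$. Define $V$ in the same way from the rows of $M$ and the columns meeting $\operatorname{supp}B$, so that $\|GP_V\|_F\le\rho$.

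The matrix $G_0=P_{U^\perp}GP_{V^\perp}$ then satisfies $\|G-G_0\|_F\le\sqrt2\rho$. Its row and column spaces are orthogonal to those of $M-B$, so $\Pi(M-B+G_0)=\Pi(M-B)+\Pi(G_0)$. It follows that
$$
\Pi(H)-G=\big[\Pi(H)-\Pi(M-B+G_0)\big]+[G_0-G]+\big[\Pi(G_0)-G_0\big]+\Pi(M-B).
$$

The first two terms each have Frobenius norm at most $\sqrt2\rho$. The singular values of $G_0$ are at most those of $G$, and $\sigma_r(G)\le\theta$. So the third term has norm at most $\sqrt r\,\theta$. Outside the rows $\mathcal I$, the last term equals $P'\Pi(M-B)$, which also has norm at most $\sqrt r\,\theta$.

Thus the error outside $\mathcal I$ is at most $5\rho$, and projecting the rows does not increase it. After this projection, the rows in $\mathcal I$ contribute at most $2\gamma\sqrt s\le2\rho$. ∎

We can now describe one round of refinement.

**Lemma 8.** *Assume (8). Suppose we are given $A^\circ\in\mathcal A$ and a number $d\ge\|A-A^\circ\|_F$. Let $0<q\le p$ and $u\ge r$. With probability at least $1-2e^{-u}$, we can read at most $4qmn+u$ entries and compute $A^+\in\mathcal A$ with*
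$$
\|A^+-A\|_F\le\frac d2+\frac{C\eta\sqrt{up}}q.
$$

*Proof.* Write $D=A-A^\circ$. Its lines have norm at most $2\alpha$, and $Y+A^\circ=M-D$ outside $E$.

*Sampling.* Entries with large rates have large Poisson noise, so we sample them more often. Include each $e$ in a set $\Omega$ independently with probability
$$
q_e=\min\Big\{1,\ q\Big(1+\frac{m\omega_e}{6\alpha^2}\Big)\Big\},\qquad\text{where}\qquad\omega_e=\min\{(Y_e+A^\circ_e-1)_+,\,S\}.
$$
For $e\notin E$,
$$
\omega_e\le M_e+D_e^2\qquad\text{and}\qquad M_e\le\omega_e+1+|D_e|.\tag{9}
$$
Hence $\sum_e\omega_e\le nS+4n\alpha^2+sS\le6n\alpha^2$, and $\mathbb E|\Omega|\le2qmn$. By Chernoff's bound, $|\Omega|\le4qmn+u$ except with probability $e^{-u}$.

Let $\operatorname{clip}$ truncate entries to $[-\tau,\tau]$, where $\tau=\eta\sqrt q$. Set
$$
K=\operatorname{clip}(X-Y-A^\circ)=\operatorname{clip}(D+B+\Xi).
$$
From the sampled entries we can form $W_e=A^\circ_e+\mathbf 1_{\{e\in\Omega\}}K_e/q_e$. With the notation $Z[F]_e=(\mathbf 1_{\{e\in\Omega\}}/q_e-1)F_e$, we have
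$$
W-A=(K-D)+Z[K].
$$

*Bias.* Write $K-D=\Xi-F_1+F_2$, where
$$
F_1=D+\Xi-\operatorname{clip}(D+\Xi),\qquad F_2=K-\operatorname{clip}(D+\Xi).
$$
We have $|(F_1)_e|\le(D_e+\xi_e)^2/\tau$, and the lines of $D+\Xi$ have norm at most $3\alpha$. Schur's test therefore gives $\|F_1\|\le9\alpha^2/\tau$. The matrix $F_2$ is supported on $E$, so $\|F_2\|_F\le2\tau\sqrt s$. Together these give
$$
\|K-D\|_\beta\lesssim\eta\sqrt{r/q}.
$$

*Fluctuation.* By (6) and (9), every $e\notin E$ satisfies
$$
|K_e|\lesssim|D_e|+\sqrt{\omega_eL}+L.
$$
Split $K=K_0+K_1+K_2$ by support. The part $K_0$ lies on $E$. The part $K_1$ lies on the other entries with $|D_e|<\sqrt{\omega_eL}+L$, and $K_2$ is the rest.

For the first part, $\mathbb E\|Z[K_0]\|_F\le\tau\sqrt{s/q}=\eta\sqrt s$. For the other two, the variances in each line of $Z[K_1]$ and $Z[K_2]$ sum to at most $9\alpha^2/q$.

An entry of $Z[K_1]$ vanishes if $q_e=1$. Otherwise $q_e\ge q\max\{1,\sqrt{m\omega_e/(6\alpha^2)}\}$, and so
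$$
|Z[K_1]_e|\lesssim\frac{\eta\sqrt{L/m}+L}{q}\lesssim\frac{\eta\sqrt{p/L}}q.
$$
The last step uses $pm\ge L^2$ and $\eta^2\ge L^3/p$. By (4), $\mathbb E\|Z[K_1]\|_\beta\lesssim\eta\sqrt{rp}/q$.

Finally $\|K_2\|_F\lesssim d$, so Lemma 6(b) gives
$$
\mathbb E\|Z[K_2]\|_\beta\lesssim\eta\sqrt{r/q}+d\sqrt{\beta/q}.
$$

Each $W_e$ lies in an interval of length $\tau/q=\eta/\sqrt q$. By (5), except with probability $e^{-u}$,
$$
\|W-A\|_\beta\lesssim d\sqrt{\beta/q}+\eta\sqrt{up}/q.\tag{10}
$$

*Update.* Let $A'$ minimize $\|W-A'\|_\beta$ over $\mathcal A$, and put $G=A'-A$. The lines of $G$ have norm at most $2\alpha$, and $\|G\|_\beta\le2\|W-A\|_\beta$. Choose $\beta=cq$ with $c$ sufficiently small. Then (10) and Lemma 6(a) give
$$
\|G\|_{(r)}\le\frac d{14}+\frac{C\eta\sqrt{up}}q=:\sqrt r\,\theta.
$$
Both $\theta$ and $H=Y+A'=M-B+G$ are known. Apply Lemma 7 with $\gamma=2\alpha$, and let $A^+$ be the Frobenius projection of $A'-\widehat G$ onto $\mathcal A$. Then
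$$
\|A^+-A\|_F\le\|G-\widehat G\|_F\le7\sqrt r\,\theta+14\alpha\sqrt s\le\frac d2+\frac{C\eta\sqrt{up}}q.\qquad∎
$$

*Proof of Theorem 1.* Run both passes and form $Y$. Start from $A^\circ=0$ and $d=\alpha\sqrt n$. Let $\ell=\lceil\log_2n\rceil$, and apply Lemma 8 for $k=\ell,\ell-1,\dots,1$, with $q=p/k^2$ and $u=r+k$. Each round's error bound serves as $d$ in the next.

These rounds read $O(pmn)$ entries and fail with total probability at most $2e^{-r}$. The final estimate $\widehat A$ satisfies
$$
d_0:=\|\widehat A-A\|_F\le2^{-\ell}\alpha\sqrt n+C\eta\sum_{k\ge1}2^{1-k}k^2\sqrt{\frac{r+k}{p}}\lesssim\eta\sqrt{\frac rp}.
$$

The matrix $\widetilde M=Y+\widehat A$ is within $d_0$ of $M$ outside $E$, but it may have large spurious values on $E$. Read the $2s$ entries at which $|\widetilde M_e|$ is largest, and replace them by $X_e$. Call the result $\widehat M$.

The replaced entries contribute at most $2s\eta^2$ to the squared error. The unreplaced entries outside $E$ contribute at most $d_0^2$.

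Let $E'$ be the set of unreplaced entries in $E$. At least $s$ replaced entries lie outside $E$, and at each of them $|\widetilde M|$ is at least as large as anywhere on $E'$. Matching $E'$ to distinct such entries gives
$$
\sum_{e\in E'}\widetilde M_e^2\le2T_s(M)+2d_0^2.
$$
Also $\sum_{e\in E'}M_e^2\le T_s(M)$. Therefore
$$
\|\widehat M-M\|_F^2\le2s\eta^2+5d_0^2+6T_s(M)\lesssim\frac{r\eta^2}p+T_{r/p}(M).
$$
The total failure probability is at most $\epsilon/4+2me^{-4L}+8e^{-r}\le\epsilon$. ∎

### 2.4 Corollary for bounded row and column norms

The factor $p^{-1/2}$ comes from the following inequality.

**Lemma 9.** *If $\operatorname{rank}M\le r$ and every line of $M$ has squared norm at most $Q$, then every set $E$ of entries satisfies*
$$
\sum_{e\in E}M_e^2\le Q\sqrt{r|E|}.
$$

*Proof.* Discard the rows that miss $E$. Let $d_i$ count the entries of $E$ in row $i$, and let $D=\operatorname{diag}(d_i)$. Let $B$ agree with $M$ on $E$ and vanish elsewhere. Cauchy–Schwarz in each row gives
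$$
\|D^{-1/2}Bx\|^2\le\sum_{i,j}B_{ij}^2x_j^2\le Q\|x\|^2.
$$
The nuclear norm of $D^{1/2}M$ is at most $\sqrt r\,\|D^{1/2}M\|_F\le\sqrt{rQ|E|}$. Since $\sum_{e\in E}M_e^2=\langle D^{-1/2}B,D^{1/2}M\rangle$, the result follows from duality of the operator and nuclear norms. ∎

Equality holds when $M$ consists of $r$ equal constant square blocks with no lines in common, $E$ is its support, and $Q$ is the squared norm of a nonzero line.

**Corollary 1.** *Suppose $pn\ge C\bar rL^2$ and $pS\ge L^4$. There is an adaptive procedure reading at most $pmn$ entries such that, for every $M\in\mathcal M$, with probability at least $1-\epsilon$,*
$$
\|\widehat M-M\|_F^2\le C\bar r\big(S/p+\Gamma(p)\big).
$$

*Proof.* Apply Theorem 1 with the entry bound $\lambda'=\min\{\lambda,\sqrt Q,S\}$. Lemma 9, together with $T_s(M)\le s\lambda^2$ and $\|M\|_F^2\le r\|M\|^2\le rS^2$, gives $T_{\bar r/p}(M)\le\bar r\,\Gamma(p)$. The logarithmic terms are absorbed because $L^3/p\le S$ and
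$$
\frac{\lambda'L^2}{p}\le\lambda'^2+\frac{L^4}{p^2}\le\Gamma(p)+\frac Sp.\qquad∎
$$

### 2.5 Gaussian noise

**Corollary 2.** *Let $M$ be any real matrix of rank at most $r$ with $\|M\|^2\le\kappa v$. Let $X-M$ have independent $N(0,v)$ entries, where $v$ and $\kappa$ are known. Set $L=\log(mn(2+\kappa)/\epsilon)$, and suppose $pn\ge C\bar rL^2$. Then an adaptive procedure reading at most $pmn$ entries achieves, with probability at least $1-\epsilon$,*
$$
\|\widehat M-M\|_F^2\le C\big(\bar rmv/p+T_{\bar r/p}(M)\big).
$$

*Proof.* Take $\eta^2=Cmv$. Standard Gaussian bounds replace Lemma 1, giving $\|\Xi\|\le\eta$ and $|\xi_e|\le \sqrt{8vL}\le\eta\sqrt{p/L}$.

The Poisson model and the line sums were used in only two other places. In Lemma 4, the determinant is now at most $(1+\kappa)^r$. In Lemma 8, take $\omega=0$ and define $K_1$ by the condition $|D_e|<\eta\sqrt{p/L}$. Then $|Z[K_1]_e|\le2\eta\sqrt{p/L}/q$ and $\|K_2\|_F\le2d$, as that proof requires. ∎

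## 3 Minimax lower bounds

In this section the budget $pmn$ need only hold in expectation, under each $M\in\mathcal M$. We say that a family of procedures has *error at least $t$* if each of them satisfies
$$
\sup_{M\in\mathcal M}\mathbb P_M\big(\|\widehat M-M\|_F^2\ge t\big)\ge\frac1{96}.
$$

Each proof uses a prior supported in a Frobenius ball of some radius $\rho$. Projecting the estimate onto this ball does not increase the loss, and makes the squared loss at most $4\rho^2$. Consequently, if every estimator taking values in the ball has Bayes risk at least $\rho^2/12$, then the error is at least $\rho^2/24$.

### 3.1 First lower bound

Our first result shows that adaptivity cannot improve the Poisson term. We use dense matrices, since an adaptive procedure could concentrate its reads on the diagonal blocks used in [1]. The argument is Assouad's method for adaptive measurements, as in [20].

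**Theorem 2.** *Suppose $r\le n$, $S\le\min\{m\lambda,\sqrt{mQ}\}$ and $pnS\ge rm$. Then adaptive procedures have error at least $c\,rS/p$.*

*Proof.* Set $\mu=S/m$, $\ell=\lfloor n/r\rfloor$ and $\Delta^2=\mu r/(4pn)$. The last hypothesis gives $\Delta\le\mu/2$.

Form $r$ groups of $\ell$ columns, and set any remaining columns to zero. On each of the $mr$ segments formed by a row and a group, let $M$ be constant, equal to $\mu$ or $\mu-\Delta$ according to an independent fair bit. These matrices belong to $\mathcal M$. They lie in a ball with
$$
\rho^2=\frac{mr\ell\Delta^2}{4}\ge\frac{rS}{32p}.
$$

The Kullback–Leibler divergence between the two Poisson laws, in either direction, is at most $2\Delta^2/\mu=r/(2pn)$. Averaged over segments and bit patterns, the expected number of reads in a segment is at most $pn/r$. By the chain rule, flipping one bit changes the law of the observations by a divergence of at most $1/2$ on average.

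Pinsker's and Jensen's inequalities then bound the average total variation distance by $1/2$. So any rule for guessing the bits is wrong with average probability at least $1/4$. Rounding $\widehat M$ to the nearer alternative on each segment is such a rule, and each mistake costs at least $\ell\Delta^2/4$. The Bayes risk is therefore at least $\rho^2/4$. ∎

### 3.2 Second lower bound

The next result accounts for the missing-data term. Its proof applies equally to noiseless observations.

**Theorem 3.** *Suppose $p\le1/2$ and $pn\ge20r$. Then adaptive procedures have error at least $c\,r\Gamma(p)$.*

*Proof.* Let $k=\lfloor(2p)^{-1/2}\rfloor$ and $\mu=\min\{\lambda,\sqrt{Q/k},S/k\}$. Divide the matrix into a grid of $k\times k$ cells, ignoring any leftover lines.

Choose an ordered list of $r$ cells uniformly, subject to no two sharing a line. Let $M$ equal $\mu$ on these cells and zero elsewhere. Then $M\in\mathcal M$. Since $k\ge(8p)^{-1/2}$,
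$$
\rho^2:=\|M\|_F^2=rk^2\mu^2\ge r\Gamma(p)/8.
$$
We may assume $\|\widehat M\|_F\le\rho$. Call a cell *marked* if $\widehat M$ has Frobenius norm above $k\mu/2$ on it. At most $4r\le pmn/5$ cells are marked.

Fix $t\le r$, and condition on all the chosen cells except the $t$th. Since $rk\le n/20$, the $t$th cell is uniform over at least
$$
(m/k-r)(n/k-r)\ge0.9\,mn/k^2\ge1.8\,pmn
$$
possibilities.

Run the procedure on the matrix with this cell set to zero, which also lies in $\mathcal M$. This run is independent of the cell's position, and it reads from or marks at most $1.2\,pmn$ cells in expectation. With probability at least $1/3$, it therefore does neither to the $t$th cell.

Couple this run with the run on $M$, using the same internal randomness and the same counts outside the cell. On the event just described the two runs coincide, so the squared error on the cell is at least $k^2\mu^2/4$. Summing over $t$ gives a Bayes risk of at least $\rho^2/12$. ∎

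### 3.3 Non-adaptive designs

A design is *non-adaptive* if its set of observed entries, possibly random, is chosen before any count is seen. The next result extends the second lower bound of [1] to all such designs by randomly relabeling its construction.

**Theorem 4.** *Suppose $p\le1/2$ and $pn\ge r$. Then non-adaptive procedures have error at least $c\,r\Gamma(p^2)$. If $S\ge m\lambda$ and $Q\ge m\lambda^2$, they have error at least $c\,rm\lambda^2/p$.*

*Proof.* Let $k=\lfloor1/(2p)\rfloor\ge1/(4p)$ and $\mu=\min\{\lambda,\sqrt{Q/k},S/k\}$. Take $r$ blocks of size $k\times k$ with no lines in common, and set all other entries to zero. Make each row of each block constant, equal to $0$ or $\mu$ according to an independent fair bit.

Permute the rows and columns uniformly at random, and reveal the permutations after the design has been chosen. Each entry of a block is observed with probability at most $p$. A given block row is therefore entirely unobserved with probability at least $1-kp\ge1/2$. In that case its bit is independent of the observations, and its expected squared error is at least $k\mu^2/4$.

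The Bayes risk is thus at least $\rho^2/8$, where $\rho^2=rk^2\mu^2\ge r\Gamma(p^2)/16$.

For the last statement, use $r$ blocks of size $m\times k$ on disjoint columns, with $\mu=\lambda$. The same argument applies with $\rho^2=rmk\lambda^2$. ∎

### 3.4 When do the bounds match?

We may always assume $S\le\min\{m\lambda,\sqrt{mQ}\}$, since lowering $S$ to this value leaves $\mathcal M$ unchanged. Fix $\epsilon=1/100$. Corollary 1 and Theorems 2 and 3 show that (2) is the minimax squared error at this confidence level, within a universal constant, whenever
$$
\frac{CrL^2}{n}\le p\le\frac12\qquad\text{and}\qquad pS\ge\max\Big\{L^4,\ \frac{rm}{n}\Big\}.
$$
Under the same conditions, Theorems 2 and 4 give (3).

The first condition asks the number of entries read to exceed the roughly $rm$ degrees of freedom by a squared logarithmic factor. For square matrices, the second asks that a random fraction $p$ of a line with sum $S$ contain at least $\max\{r,L^4\}$ counts on average. There is no further restriction on $Q$ or $\lambda$.

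For example, let $m=n$ be large and $r$ fixed, and take $p=n^{-1/2}$, $S=n$, $Q=n^{3/2}$ and $\lambda=\infty$. Every non-adaptive procedure has worst-case squared error at least of order $n^2$, which is no better than the estimate $\widehat M=0$. The adaptive minimax rate is $n^{7/4}$.

## 4 Conclusion and future work

We have found the minimax Frobenius error of adaptive Poisson matrix completion over classes with bounded row and column sums. In the range of Section 3.4, the Poisson term of (1) is unaffected by adaptivity. The missing-data term shrinks to the largest squared mass that $r/p$ entries of a matrix in the class can carry.

Our bounds are not known to match when $pnS<rm$, where there are fewer counts than parameters. The upper bound still applies there, but Theorem 2 does not, and concentrating the reads on bright regions might also improve the Poisson term. It would also be useful to remove the factor $L^2$ from the sampling condition, and to avoid supplying $r$, $S$ and $\lambda$ to the procedure.

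## References

[1] A. D. McRae and M. A. Davenport, "Low-rank matrix completion and denoising under Poisson noise," arXiv:1907.05325, 2019.

[2] V. Koltchinskii, K. Lounici, and A. B. Tsybakov, "Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion," *Ann. Statist.*, 2011.

[3] O. Klopp, "Matrix completion by singular value thresholding: Sharp bounds," *Electron. J. Stat.*, 2015.

[4] D. Liu and H. Weng, "Sharp bounds for multiple models in matrix completion," arXiv:2411.13199, 2024.

[5] A. Krishnamurthy and A. Singh, "Low-rank matrix and tensor completion via adaptive sampling," in *Proc. NeurIPS*, 2013.

[6] A. Krishnamurthy and A. Singh, "On the power of adaptivity in matrix completion and approximation," arXiv:1407.3619, 2014.

[7] M.-F. Balcan and H. Zhang, "Noise-tolerant life-long matrix completion via adaptive sampling," in *Proc. NeurIPS*, 2016.

[8] I. Ramazanli and B. Póczos, "Optimal exact matrix completion under new parametrization," arXiv:2002.02431, 2020.

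[9] Y. Chen, S. Bhojanapalli, S. Sanghavi, and R. Ward, "Completing any low-rank matrix, provably," *J. Mach. Learn. Res.*, 2015.

[10] "Optimal sampling and nonconvex recovery for matrix completion," arXiv:2612.47139.

[11] J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, "Matrix completion in almost-verification time," in *Proc. FOCS*, 2023.

[12] R. Krauthgamer and O. Sasson, "Property testing of data dimensionality," in *Proc. SODA*, 2003.

[13] Y. Li, Z. Wang, and D. P. Woodruff, "Improved testing of low rank matrices," in *Proc. KDD*, 2014.

[14] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," in *Proc. APPROX/RANDOM*, 2016.

[15] X. Chen and E. Price, "Active regression via linear-sample sparsification," in *Proc. COLT*, 2019; arXiv:1711.10051.

[16] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *J. Mach. Learn. Res.*, 2016.

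[17] C. M. Le, E. Levina, and R. Vershynin, "Concentration and regularization of random graphs," *Random Structures Algorithms*, 2017.

[18] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, 2016.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[20] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, 2013.
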